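# Crossing Planes Are the Only Obstruction to ℓ₁ Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

This note concerns the existence guarantee for data-dependent sparse subspace clustering (DD-SSC) in (Xin et al., 2017). We write Theorem X.1 for the theorem proved in that paper's supplementary file. Its second part says that, for a suitable exponent $q\ge 1/2$, every identifiable arrangement of subspaces carries some configuration of points on which the reweighted iterations become subspace optimal. The proof uses tight clusters of points and a large $q$.

The first iterate of DD-SSC is plain ℓ₁-SSC. We therefore ask: **on which arrangements does such a guarantee need reweighting at all?** Call a two-dimensional subspace a *plane*, and say that two planes *cross* if they share a line.

- ℓ₁-SSC succeeds on some configuration if and only if no two planes of the arrangement cross. Angles and all other intersections are irrelevant. More generally, Theorem 1 determines exactly which data sets can be enlarged to one on which ℓ₁-SSC succeeds.
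- If all dimensions $d_k$ are at least three, then $4(d_k-1)$ tightly clustered points in the $k$-th subspace suffice, however numerous or close the subspaces are. Tight clusters can work only if their centers leave two dimensions unspanned (Theorem 2).
- Every exponent $q>0$ removes the obstruction, so the guarantee of Theorem X.1 holds for all positive $q$ (Theorem 3).

Throughout, $\mathcal S_1,\dots,\mathcal S_m\subset\mathbb R^d$ are $m\ge2$ subspaces of dimensions $d_k\ge2$. They are *identifiable*, by which we mean that none contains another. A *partial configuration* is a finite family of pairwise non-parallel unit vectors $x_j$, each with a label. The points with label $k$, indexed by $C_k$, lie in $\mathcal S_k$ and are in general position: any $d_k$ or fewer are linearly independent. It is a *configuration* if also $|C_k|>d_k$ for all $k$.

For each $i$, ℓ₁-SSC solves
$$\min_z\|z\|_1\quad\text{s.t.}\quad x_i=\sum_{j\ne i}z_jx_j. \tag{1}$$
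For $i\in C_k$, a feasible $z$ is *subspace optimal* if it is supported on $C_k$. We say that ℓ₁-SSC *succeeds* if every minimizer is subspace optimal for every $i$. It *fails* if, for some $i$, no minimizer is. Thus none of our conclusions depends on how ties are broken.

## 2 COMPARISONS WITH EXISTING GUARANTEES

ℓ₁-SSC succeeds on independent subspaces, and on disjoint ones under an angle condition (Elhamifar and Vidal, 2013). Intersections are allowed in (Soltanolkotabi and Candès, 2012), provided that incoherence or affinity is small. Necessary and sufficient conditions appear in (Robinson et al., 2019) and (Kaba et al., 2021). These are tests for a given data set, and they leave open which arrangements carry data that pass. As far as we know, that question has not been studied before.

Its answer has a consequence for independent uniform samples from the subspaces. If two planes cross, success has probability zero at every sample size. Otherwise it has positive probability at suitable sample sizes. Whenever ℓ₁-SSC succeeds on a configuration, merging the components of its graph that have equal spans recovers all labels (Wang et al., 2016).

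Several ingredients have precedents. Points placed around great circles were used by Nasihatkon and Hartley (2011) to disconnect the SSC graph within one subspace. Pairs of nearly parallel points occur in a counterexample of Wang et al. (2016). Our treatment of crossing circles follows the concentric shells of (Ruppert, 1995). The special role of extreme points is studied for affine SSC in (Li et al., 2018).

Like the second part of Theorem X.1, our positive results are existence statements, and their constructions use knowledge of the subspaces. We do not bound the number of points added in Theorem 1, nor claim that the constant 4 in Theorem 2 is optimal.

## 3 TWO AUXILIARY CONSTRUCTIONS

The dual of (1) is
$$\max_\lambda\ \langle\lambda,x_i\rangle\quad\text{s.t.}\quad|\langle\lambda,x_j\rangle|\le1\ \ (j\ne i). \tag{2}$$
The *restricted dual* keeps only the constraints with the same label as $x_i$. Suppose one of its maximizers has $|\langle\lambda,x_j\rangle|<1$ on all points with other labels. A representation using such a point then has ℓ₁ norm greater than $\langle\lambda,x_i\rangle$, which is the optimal value without those points. Hence every minimizer of (1) is subspace optimal. This is the standard certificate of (Soltanolkotabi and Candès, 2012).

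### 3.1 Doubling an Anchored Set

Let $Y$ be a finite spanning subset of a subspace $\mathcal S$, and let $\mathcal O\subset\mathbb R^d$ be compact. We call $Y$ *anchored against* $\mathcal O$ if each $y\in Y$ has a direction $v_y\in\mathcal S$ and vectors $\lambda^0,\lambda^+,\lambda^-\in\mathbb R^d$, all three having inner product 1 with $y$, such that:

- **(A1)** $|\langle\lambda^0,\cdot\rangle|<1$ on $Y\setminus\{y\}$.
- **(A2)** $|\langle\lambda^\pm,\cdot\rangle|\le1$ on $Y$, and $|\langle\lambda^\pm,\cdot\rangle|<1$ on $\mathcal O$.
- **(A3)** For each sign there is a set $F^\pm$, consisting of points of $Y\setminus\{y\}$ or their negatives, on which $\langle\lambda^\pm,\cdot\rangle=1$. The set $F^\pm\cup\{y\}$ spans $\mathcal S$, and $\pm v_y\in\mathbb Ry+\sum_{f\in F^\pm}c_ff$ for some coefficients $c_f>0$.

**Lemma 1** *Let $Y$ be anchored against $\mathcal O$. For $y\in Y$, let $x_y,x'_y$ be points depending on $\epsilon$ such that, along a sequence $\epsilon\to0$,*
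$$x_y\to y,\qquad (x_y'-x_y)/\epsilon\ \text{ converges to a point of }\ v_y+\mathbb Ry. \tag{3}$$
*Suppose these $2|Y|$ points lie in a subspace $\mathcal S_\epsilon$ of dimension $\dim\mathcal S$. Then for small $\epsilon$, whichever finitely many points of $\mathcal O$ are added to the data, no minimizer of (1) for any $x_y$ or $x'_y$ uses an added point.*

**Proof:** Since $Y$ spans $\mathcal S$, we have $\mathcal S_\epsilon\to\mathcal S$. There are therefore invertible linear maps tending to the identity that take $\mathcal S_\epsilon$ to $\mathcal S$. They preserve (3) and the minimizers of (1), and they move $\mathcal O$ within a compact neighborhood on which (A2) still holds. So we may assume $\mathcal S_\epsilon=\mathcal S$.

Consider $x_y'$, and let $\lambda_\epsilon\in\mathcal S$ maximize its restricted dual. The constraint points converge to a spanning set, so $\lambda_\epsilon$ is bounded. Let $\lambda$ be a limit point. Then $|\langle\lambda,\cdot\rangle|\le1$ on $Y$.

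Fix $t\in(0,1)$ and put $\nu=(1-t)\lambda^++t\lambda^0$. By (A1) and (A2), $\nu/\langle\nu,x_y\rangle$ is feasible for small $\epsilon$. With $v_\epsilon=(x'_y-x_y)/\epsilon$, this gives
$$1+\epsilon\langle\lambda_\epsilon,v_\epsilon\rangle\ \ge\ \langle\lambda_\epsilon,x'_y\rangle\ \ge\ 1+\epsilon\frac{\langle\nu,v_\epsilon\rangle}{\langle\nu,x_y\rangle}.$$
Hence $\langle\lambda,y\rangle=1$ and $\langle\lambda,v_y\rangle\ge\langle\nu,v_y\rangle$. Letting $t\to0$ and using (A3), we obtain
$$\sum_{f\in F^+}c_f\big(\langle\lambda,f\rangle-1\big)\ge0 .$$
No term is positive, so all terms vanish. Thus $\lambda$ and $\lambda^+$ agree on the spanning set $F^+\cup\{y\}$.

It follows that $\lambda_\epsilon+(I-P_{\mathcal S})\lambda^+\to\lambda^+$, where $P_{\mathcal S}$ is the orthogonal projection. These vectors also maximize the restricted dual, and by (A2) they are eventually certificates against all of $\mathcal O$. For $x_y$, exchange the two points and use $-v_y$ and $\lambda^-$. ■

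For small $\epsilon$, the conclusion also survives every perturbation of size at most $\epsilon^2$ within $\mathcal S_\epsilon$. Otherwise a sequence of bad perturbations would satisfy (3) and contradict the lemma. This will give both general position and stability.

### 3.2 Anchored Sets Along Great Circles

Let $\mathcal S$ have dimension $r\ge2$, and let $G\subset\mathcal S$ be a nonempty finite set of pairwise non-parallel unit vectors. A choice of planes $T_x\subset\mathcal S$ with $x\in T_x$, for $x\in G$, is *admissible* in the following cases:

- $r=2$, where there is the single plane $\mathcal S$;
- $r=3$, no $T_x$ contains a second point of $G$, and no three of the planes share a line;
- $r\ge4$, and the planes intersect pairwise only in $0$.

**Lemma 2** *Let $U=-U$ be an open subset of the unit sphere of $\mathbb R^d$ containing the unit circles of an admissible choice of planes. Then some set $Y$ with $G\subset Y\subset U\cap\mathcal S$ is anchored against the complement $\mathcal O$ of $U$ in the sphere.*

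**Proof:** We first subdivide the circles. They meet only when $r=3$, at finitely many crossing points. Choose $\eta\in(0,\pi/4)$ so that the closed caps of angular radius $\eta$ around the crossings are disjoint, lie in $U$, avoid $\pm G$, and each meet only two circles.

On each circle, take as vertices its points in $\pm G$ and its intersections with the boundaries of these caps. Then add further vertices outside the caps, symmetrically under negation. Outside the open caps, different circles are disjoint compact sets. We can therefore make every arc between consecutive vertices, other than the arcs through crossings, so short that the closed cap having it as a diameter lies in $U$ and contains no vertex of another circle. We also make all arcs shorter than $\pi/2$.

For any arc, with midpoint $u$ and length $s$, we now have
$$|\langle u,p\rangle|\le\cos(s/2)\ \text{ for all vertices }p,\qquad|\langle u,o\rangle|<\cos(s/2)\ \text{ for all }o\in\mathcal O. \tag{4}$$
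Equality occurs only if $\pm p$ is an endpoint of the arc, or if $u$ is a crossing and $\pm p$ is one of the four vertices around it. In both cases $u$ lies in the plane of the circle of $p$.

Next we thicken the circles. If $r=2$, put $c=1$ and $Q(p)=\{p\}$. If $r\ge3$, take a small $\delta>0$ and put $c=\sqrt{1-\delta^2}$. For each $x\in G$, choose a unit vector $e\in\mathcal S\cap T_x^\perp$. Move $T_x$ and its vertices by the rotation
$$x\mapsto \tilde x=cx-\delta e,\qquad e\mapsto \tilde e=\delta x+ce,$$
which fixes the orthogonal complement of $x$ and $e$. Then $x=c\tilde x+\delta\tilde e$.

The crossings move continuously with $\delta$, and no new ones appear. Adjust the four vertices around each crossing so that they remain at distance exactly $\eta$ from it. The equalities in (4) are then preserved, and the strict inequalities keep a uniform margin as $\delta\to0$.

For each moved plane $T$, choose an orthonormal basis $e_1,\dots,e_{r-2}$ of $\mathcal S\cap T^\perp$ that includes $\tilde e$. Replace each vertex $p$ of $T$ by
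$$Q(p)=\{cp\pm\delta e_j:\ 1\le j\le r-2\}.$$
For every $r$, let $Y$ contain one point from each antipodal pair in $\bigcup_pQ(p)$, chosen so that $G\subset Y$. For small $\delta$ we have $Y\subset U$.

It remains to check the three conditions. The points are non-parallel unit vectors, so (A1) holds with $\lambda^0=y$.

To each arc assign $\lambda=u/(c\cos(s/2))$. In the equality cases of (4), $u$ is orthogonal to the vectors $e_j$ used in $Q(p)$, so $|\langle\lambda,\cdot\rangle|=1$ on $Q(p)$. All the other inequalities remain strict for small $\delta$. For $y=cp+w\in Q(p)$, let $\lambda^\pm$ belong to the two arcs at $p$. Then (A2) holds.

Finally, let $v_y$ be the unit tangent to the circle at $p$, and let $p'=(\cos s)\,p\pm(\sin s)\,v_y$ be either neighboring vertex. Then
$$\pm (c\sin s)\,v_y=\big(cp'+(\cos s)\,w\big)-(\cos s)\,y .$$
Since $0<\cos s<1$, the bracket is a strictly positive convex combination of $Q(p')$. Also $Q(p')\cup\{y\}$ spans $\mathcal S$. Hence (A3) holds with $F^\pm=Q(p')$. ■

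## 4 TECHNICAL DETAILS REGARDING CROSSING PLANES

We allow part of the data to be prescribed. Taking that part to be empty answers the question of Section 1.

**Theorem 1** *Let $X_0$ be a partial configuration, possibly empty.*

1. *Suppose no two planes of the arrangement cross, and no plane of the arrangement contains a point of $X_0$ with a different label. Then $X_0$ is contained in a configuration on which ℓ₁-SSC succeeds. Success persists under small perturbations of the points within their subspaces.*
2. *Otherwise, ℓ₁-SSC fails on every configuration containing $X_0$.*

**Proof:** For the first part, add a generic point to every empty label. Each two-dimensional $\mathcal S_k$ serves as its own plane, and we regard these planes as chosen first. Then, for each given point $x$ whose label $k$ has $d_k\ge3$, choose in turn $T_x=\operatorname{span}(x,g)$ with $g$ generic in $\mathcal S_k$. This plane contains no other given point and lies in no other $\mathcal S_l$.

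Let $T'$ be a plane chosen before $T_x$. Then $x\notin T'$, by construction or by hypothesis. Hence $T_x\cap T'=\{0\}$ whenever
$$g\notin\mathbb Rx+(T'\cap\mathcal S_k).$$
If $T'$ has a different label, then $T'\not\subset\mathcal S_k$, and the excluded subspace has dimension at most $2<d_k$. If $T'$ has the same label and $d_k\ge4$, the excluded subspace has dimension $3<d_k$. If $d_k=3$, a generic $T_x$ contains none of the lines shared by earlier planes of label $k$.

Thus the planes of each label are admissible, and circles with different labels are disjoint. Choose disjoint symmetric neighborhoods $U_k$ of the circles of each label, and take $Y_k\subset U_k$ from Lemma 2. Use the points
$$x_y=y,\qquad x'_y=\frac{y+\epsilon v_y}{\|y+\epsilon v_y\|_2}\qquad(y\in Y_k).$$
They satisfy (3) and lie in $U_k$ for small $\epsilon$. Lemma 1 and the remark after it give success and stability. A generic perturbation of the new points gives general position.

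For the second part, let $\mathcal S_k$ be a plane in which every point has a subspace optimal minimizer. List its points and their negatives in cyclic order as $p_a$. There are at least six of them, so
$$p_a=\beta p_{a-1}+\gamma p_{a+1},\qquad\beta,\gamma>0,\qquad\beta+\gamma>1 .$$
The functional on $\mathcal S_k$ that equals 1 at $p_{a-1}$ and $p_{a+1}$ is feasible for the restricted dual. This representation is therefore optimal within label $k$, and hence optimal for (1). By complementary slackness, a maximizer $\lambda_a$ of the full dual (2) satisfies
$$\langle\lambda_a,p_{a\pm1}\rangle=1,\qquad\langle\lambda_a,p_a\rangle>1 .$$

For $u\in\mathcal S_k$, let $N_k(u)\ge\|u\|_2$ be the least ℓ₁ norm of a representation of $u$ by points of label $k$. Any nonzero $u\in\mathcal S_k$ equals $sp_a+tp_{a+1}$ for some $a$, with $s>0$ and $t\ge0$. Every representation $z$ of $u$ by points of other labels then has
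$$\|z\|_1\ \ge\ \langle\lambda_a,u\rangle\ >\ s+t\ \ge\ N_k(u). \tag{5}$$

If $u$ were itself a data point with another label, (5) would give $1>1$. If $u$ lay in a second plane $\mathcal S_l$ whose points all have subspace optimal minimizers, two applications of (5) would give $N_l(u)>N_k(u)>N_l(u)$. Both are impossible, which proves the second part.

Informally, a label can secure its own representations by occupying a thin neighborhood of a few great circles. In dimension three or more there is room to steer these circles around those of other labels. A plane has only one circle and, by (5), must occupy all of it. ■

In particular, among any number of planes in $\mathbb R^3$, ℓ₁-SSC can be correct on all the points of at most one.

## 5 TECHNICAL DETAILS REGARDING TIGHT CLUSTERS

The proof of Theorem X.1 places the points of $\mathcal S_k$ near a center $\mu_k$. We now examine ℓ₁-SSC in that model. Let $\mu_k\in\mathcal S_k$ be pairwise non-parallel unit vectors, and put
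$$M=\operatorname{span}(\mu_1,\dots,\mu_m),\qquad E=\mathcal S_1+\dots+\mathcal S_m .$$
A configuration is *$\delta$-clustered* if every point of label $k$ is within distance $\delta$ of $\mu_k$.

**Theorem 2** *The following hold.*

1. *Suppose $\dim(\mathcal S_k+M)\ge\dim M+2$ for all $k$. Then for every $\delta>0$, ℓ₁-SSC succeeds on some $\delta$-clustered configuration with $|C_k|=4(d_k-1)$, and on its small perturbations within the subspaces. Such centers exist in every arrangement with all $d_k\ge3$.*
2. *Suppose $\dim E\le\dim M+1$. Then for small $\delta$, ℓ₁-SSC fails on every $\delta$-clustered configuration.*

When $\mathcal S_k+M=E$ for all $k$, the two parts are complementary: arbitrarily tight clusters can succeed exactly when $M$ has codimension at least two in $E$.

**Proof:** We start with the existence of the centers. If all $d_k\ge3$, a generic subspace $H$ of codimension two satisfies $\mathcal S_k+H=\mathbb R^d$. It meets $\mathcal S_k$ in a generic subspace of dimension $d_k-2\ge1$, which lies in no other $\mathcal S_l$. Choose $\mu_k\in\mathcal S_k\cap H$ outside all other subspaces. Then $M\subset H$, so the hypothesis of the first part holds.

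Now take any centers satisfying that hypothesis. For a generic plane $\Pi\subset M^\perp$, the projection $P_\Pi$ maps every $\mathcal S_k$ onto $\Pi$. Put $V_k=\mathcal S_k\cap\Pi^\perp$, which contains $\mu_k$ and has dimension $d_k-2$. We first build anchored sets in the model subspaces $V_k\oplus\Pi$.

Choose orthonormal bases $(a_k,b_k)$ of $\Pi$ with the $a_k$ pairwise non-parallel, and let
$$W_k=(V_k\cap\mu_k^\perp)\oplus\mathbb Rb_k .$$
For a small $\gamma>0$, define a simplex in $W_k$ with vertices $w_1,\dots,w_{d_k-1}$ as follows.

- If $d_k=3$, take $\pm\gamma b_k$, and put $c_k=1$.
- If $d_k\ge4$, take a centered regular simplex of radius $\gamma$ in $V_k\cap\mu_k^\perp$ and replace one vertex $w$ by the two vertices $w\pm\gamma b_k$. Put $c_k=\sqrt{1-\gamma^2}$.

In both cases the simplex spans $W_k$ and has $0$ in its interior. Define the prism
$$Y_k=\{c_k\mu_k+\sigma a_k+w_j:\ \sigma=\pm1,\ 1\le j\le d_k-1\}.$$
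Each of its $2(d_k-1)$ points has a $\Pi^\perp$-component of unit length.

For $y=c_k\mu_k+\sigma a_k+w_i$, take
$$v_y=c_k\mu_k-\sigma a_k,\qquad F^\pm=\pm\{v_y+w_j\}_j,\qquad\lambda^+=\mu_k/c_k,\qquad\lambda^-=\sigma a_k .$$
Condition (A3) holds because $0$ is interior to the simplex. On $Y_k$, the vector $\lambda^+$ takes the value 1 and $\lambda^-$ takes the values $\pm1$. On $Y_l$ with $l\neq k$, their absolute values tend to $|\langle\mu_k,\mu_l\rangle|<1$ and $|\langle a_k,a_l\rangle|<1$ as $\gamma\to0$. So for small $\gamma$, (A2) holds against a compact neighborhood of $\bigcup_{l\ne k}Y_l$.

For (A1), note that $y$ is a vertex of a polytope in the hyperplane $\langle\lambda^+,\cdot\rangle=1$. Some linear functional therefore vanishes at $y$ and is negative on $Y_k\setminus\{y\}$. Adding a small multiple of it to $\lambda^+$ gives $\lambda^0$.

We now transfer the model to the true subspaces. Let $R_k:\Pi\to\mathcal S_k$ be a right inverse of $P_\Pi$. For $u\in\Pi^\perp$ and $\xi\in\Pi$, define
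$$J_k(u+\xi)=u+\epsilon^2R_k\xi,\qquad D(u+\xi)=u+\epsilon^{-2}\xi .$$
The map $J_k$ takes $V_k\oplus\Pi$ onto $\mathcal S_k$, and $DJ_k=I+O(\epsilon^2)$. As data we use
$$x_y=\frac{J_ky}{\|J_ky\|_2},\qquad x'_y=\frac{J_k(y+\epsilon v_y)}{\|J_k(y+\epsilon v_y)\|_2}\qquad(y\in Y_k).$$
The denominators are $1+O(\epsilon^2)$ and $1+\kappa_y\epsilon+O(\epsilon^2)$, for a constant $\kappa_y$. Hence
$$Dx_y=y+O(\epsilon^2),\qquad Dx'_y=y+\epsilon(v_y-\kappa_yy)+O(\epsilon^2).$$

These images lie in the $d_k$-dimensional subspace $D\mathcal S_k$, so Lemma 1 applies to them. Applying the single invertible map $D$ to all the data leaves (1) unchanged, so ℓ₁-SSC succeeds on the original points. It still succeeds after perturbations of size $\epsilon^4$ within the subspaces, which gives general position and stability. The points lie within $O(\gamma+\epsilon)$ of their centers. This proves the first part.

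For the second part, we may assume $E=\mathbb R^d$. Suppose every point of a $\delta$-clustered configuration has a subspace optimal minimizer.

For $\delta<1$, the points of label $k$ generate a pointed cone. A point $x$ on an extreme ray is not a nonnegative combination of the others, so its minimizer has a negative coefficient at some point $x^-$ of label $k$. The optimal value exceeds 1, since the data are non-parallel unit vectors. A maximizer $\lambda_k$ of (2) thus has $\langle\lambda_k,x^-\rangle=-1$ and $\langle\lambda_k,x\rangle>1$.

Let $x^+$ be the interior point of the segment $[x^-,x]$ where $\langle\lambda_k,\cdot\rangle=1$. Put $u_k=(x^++x^-)/2$ and $h_k=(x^+-x^-)/2$. Then $\|u_k-\mu_k\|_2\le\delta$ and $\|h_k\|_2\le\delta$. For $l\ne k$,
$$\langle\lambda_k,u_k\rangle=0,\quad\langle\lambda_k,h_k\rangle=1,\quad|\langle\lambda_l,u_k\rangle|+|\langle\lambda_l,h_k\rangle|\le1,\quad|\langle\lambda_l,h_k\rangle|<1. \tag{6}$$
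The last inequality is strict because $|\langle\lambda_l,\cdot\rangle|\le1$ on the longer segment $[x^-,x]$.

Choose labels whose centers form a basis of $M$, and let $L$ be the span of the corresponding $u_k$. For small $\delta$ we have $\dim L=\dim M$ and
$$\|P_L\lambda\|_2\le C\max_k|\langle\lambda,u_k\rangle|\quad\text{for all }\lambda, \tag{7}$$
where $C$ depends only on the centers. Put $\Delta=\max_l\|P_L\lambda_l\|_2$ and $\rho=\delta\Delta$. By (6) and (7), $\Delta\le C$. Assume $\delta<1/(4C)$, so that $\rho<1/4$.

The matrix $A_{lk}=\langle\lambda_l,(I-P_L)h_k\rangle$ has rank at most one, and its entries differ from $\langle\lambda_l,h_k\rangle$ by at most $\rho$. For $l\ne k$, the identity $A_{lk}A_{kl}=A_{ll}A_{kk}$ gives
$$|A_{lk}|\ge\frac{(1-\rho)^2}{1+\rho}\ge1-3\rho .$$
Then (6) yields $|\langle\lambda_l,u_k\rangle|\le4\rho$ for all $l,k$, and (7) yields $\Delta\le4C\delta\Delta$. Hence $\Delta=0$. Now (6) says that $A$ has unit diagonal and off-diagonal entries of absolute value less than one. This is impossible for a matrix of rank at most one.

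In short, an extreme point of a tight cluster needs a certificate that varies steeply across its own cluster and less steeply across every other. Two spare dimensions provide a separate direction for each label, however many labels there are, and one does not. ■

## 6 TECHNICAL DETAILS REGARDING THE EXPONENT

DD-SSC starts from a minimizer of (1). Given an iterate $z$, it obtains the next one by minimizing $\sum_jw_j|z'_j|$ under the same constraint, where
$$w_j=\Big[x_j^\top\Big(\alpha I+\sum_{l\ne i}z_l^2x_lx_l^\top\Big)^{-1}x_j\Big]^q. \tag{8}$$
Weights of this form go back to (Wipf and Nagarajan, 2010), and $q=0$ gives ℓ₁-SSC. As in the proof of Theorem X.1, the configuration below may depend on $\alpha$.

**Theorem 3** *For every identifiable arrangement and every $q>0$ there is an $\alpha'>0$ with the following property. For each $\alpha\in(0,\alpha']$ there is a configuration on which, for all $i$, every DD-SSC iterate from the second onward is subspace optimal.*

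**Proof:** Write $P_k$ for the orthogonal projection onto $\mathcal S_k$. For $i\in C_k$, consider the following condition on the weights.

**(B)** For every $j\notin C_k$, the vector $P_kx_j$ has a representation on $C_k\setminus\{i\}$ whose weighted norm is less than $w_j$.

Under (B) all minimizers are subspace optimal. Indeed, applying $P_k$ to the constraint and substituting these representations strictly improves any other solution.

We first choose the points. For each label with $d_k\ge3$, choose a plane $T_x$ through a generic point as in Section 4. That step did not require the two-dimensional subspaces to be disjoint from one another. Choose the neighborhoods $U_k$ disjoint from each other and from all two-dimensional $\mathcal S_l$. Lemmas 1 and 2 then give points for these labels whose first iterates are subspace optimal, whichever unit vectors are later placed in the planes. Perturb them so that they are in general position and none lies in a second subspace, and keep them fixed.

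In each plane of the arrangement, take two nearby unit vectors and their rotations by a right angle. Choose them so that the sine of the angle between the nearby vectors is smaller than the distance from any of the four to any other subspace. Give each of the four a twin on the unit circle at distance $\epsilon$. For some $\kappa>0$ and all small $\epsilon$, every data point is now at distance at least $\kappa$ from every subspace other than its own.

Let $i\in C_k$ with $d_k\ge3$. A subspace optimal minimizer for positive weights is a convex combination of basic solutions supported on $C_k$. It therefore lies in a fixed compact set of feasible vectors. By general position, the support of every such vector spans $\mathcal S_k$. Hence $\sum_lz_l^2x_lx_l^\top$ has range $\mathcal S_k$ and is at least $cP_k$, for a fixed $c>0$.

The weights (8) are then at most $c^{-q}$ on $C_k$ and at least $(\kappa^2/\alpha)^q$ elsewhere. So (B) holds for all small $\alpha$, uniformly in $\epsilon$. By induction all iterates are subspace optimal. This is the mechanism behind the first part of Theorem X.1.

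Now let $i\in C_k$ with $d_k=2$, and let $i'$ be its twin. First consider the limit $\epsilon=0$, where $x_i=x_{i'}=y$, and take $z$ to be the coordinate vector $\mathbf e_{i'}$. Let $s_j$ be the sine of the angle between $x_j$ and $y$. Up to a common factor, (8) becomes
$$w_j=(\alpha+s_j^2)^q .$$

Some point $x_*$ of label $k$ has $s_*>0$ and $s_*^{2q-1}\le s_j^{2q-1}$ for all $j\notin C_k$. If $q\le1/2$, take the point orthogonal to $y$. If $q>1/2$, take the nearby one among the four original points.

For $j\notin C_k$, write $P_kx_j=ay+bx_*$. Since $x_j\notin\mathcal S_k$, we have $|b|s_*<s_j$. As $\alpha\to0$, the weighted norm of this representation satisfies
$$|a|\alpha^q+|b|(\alpha+s_*^2)^q\ \longrightarrow\ |b|s_*^{2q}\ <\ s_js_*^{2q-1}\ \le\ s_j^{2q}.$$
Thus (B) holds for all small $\alpha$. Choose $\alpha'$ to meet all the smallness requirements so far, and fix $\alpha\le\alpha'$.

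In this limit $w_{i'}$ is also strictly the smallest weight. By continuity, there is a neighborhood $\mathcal N$ of $\mathbf e_{i'}$ such that, for small $\epsilon$ and all $z\in\mathcal N$, condition (B) holds and $w_j\ge w_{i'}+g$ for all $j\ne i'$, with a fixed $g>0$.

It remains to show that all iterates lie in $\mathcal N$. There is a feasible vector $\mathbf e_{i'}+O(\epsilon)$, and every feasible $z'$ has $\|z'\|_1\ge1$. If the current iterate lies in $\mathcal N$, the next iterate $z'$ therefore satisfies
$$w_{i'}+g\sum_{j\ne i'}|z'_j|\ \le\ \sum_jw_j|z'_j|\ \le\ w_{i'}+O(\epsilon). \tag{9}$$
The first iterate satisfies (9) with unit weights and a possibly different $g>0$. To see this, take the inner product of the constraint with $x_i$ and use $|\langle x_i,x_j\rangle|\le1-g$ for $j\ne i'$.

In both cases $\sum_{j\ne i'}|z'_j|=O(\epsilon)$, and the constraint then gives $z'_{i'}=1+O(\epsilon)$. The constants do not depend on the iteration. For small $\epsilon$, all iterates therefore stay in $\mathcal N$, and (B) applies from the second iterate onward.

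The role of the twins is to make the weights measure distance from the point being represented. Any positive power of that distance is enough to overcome the obstruction (5). ■
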